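# $k$-Means from a Few Dimensions and a Few Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast $k$-means algorithms often replace each data point by an $m$-dimensional random sketch, with $m$ at least logarithmic. We ask what a smaller sketch can do if the algorithm may also read some of the original points, and we determine how many points it must read. For every $m$ and every ratio $\alpha$ above an absolute constant, an $\alpha$-approximation takes
$$\Theta\big(k+k^{1+2/m}/\alpha\big)\text{ reads if } m\ge 2,\qquad \Theta\big(k+k^{4}/\alpha\big)\text{ reads if } m=1.$$
The hidden constants are absolute. The upper bound uses a Gaussian sketch and one round of reads. The lower bound covers every oblivious linear sketch and adaptive reads. At the price of a factor $\log k\cdot\mathrm{poly}(1/\epsilon)$, the sketch alone also identifies an $\epsilon$-coreset of the original data.

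## 1 Introduction

Given $n$ points in $\mathbb R^d$, the $k$-means problem asks for $k$ centers minimizing the sum of squared distances from each point to its nearest center. The seeding rule $k$-means++ gives an $O(\log k)$ approximation [AV07], and a short local search improves this to a constant [LS19].

Liang, Sarkhel, Song, Yin, Yin and Zhuo [LSS+22] accelerate this method with a distance oracle that holds a sketch of each point in $m=O(\log n)$ dimensions. Their algorithm, FastKMeans++, runs in time $\widetilde O(nd+nk^2)$. Two features of their work suggest our question. Their experiments treat $m$ as a free parameter, and the speedup grows as $m$ falls. Their oracle also stores the original points, but never consults them after initialization.

> If the sketch has only $m$ dimensions, how many original points must be read to find good centers?

A sketch of constant dimension can distort distances by a power of $n$, and it can place an important cluster inside an unrelated one. It is therefore unclear whether the answer is even independent of $n$. We show that it is, and we find it up to a constant factor.

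### 1.1 Our Results

Define
$$\kappa=\kappa_m(k):=\begin{cases}k^4,& m=1,\\ k^{1+2/m},& m\ge2.\end{cases}$$
For $m=1,2,3,4$ this is $k^4,k^2,k^{5/3},k^{3/2}$. It becomes $\Theta(k)$ once $m\ge\log_2k$.

**Theorem 1.1 (Informal version of Theorems 5.1 and 5.2).** *Let $\alpha$ exceed an absolute constant. Given an oblivious linear sketch of dimension $m$, reading $\Theta(k+\kappa/\alpha)$ points is necessary and sufficient for an $\alpha$-approximation.*

With $O(k)$ reads, the best ratio is thus $\Theta(k^{2/m})$ for $m\ge2$ and $\Theta(k^3)$ for $m=1$. An algorithm that selects $k$ indices from the sketch, as FastKMeans++ does, needs only $k$ reads to print its centers. It can therefore have a constant ratio only if $m=\Omega(\log k)$. In contrast, for each fixed $\gamma>0$, a constant dimension and $O(k^{1+\gamma})$ reads give a ratio bounded by an absolute constant.

**Theorem 1.2 (Informal version of Theorem 5.3).** *From an $m$-dimensional Gaussian sketch alone, one can choose indices and weights that form an $\epsilon$-coreset of the original points, of size $\kappa\log (2k)\cdot\mathrm{poly}(1/\epsilon)$.*

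For fixed $\epsilon$ this is optimal up to the logarithm.

To see where the exponents come from, scatter $k/2$ unit clouds at mutual distance about $k^{1/m}$. In $m$ dimensions their images fill space, so $\Theta(k)$ outliers can hide among them. Each outlier costs as much as $k^{2/m}$ cloud points. Together they outweigh $k^{1+2/m}$ cloud points, and only reading can find them. On a line it is better to spread the clouds over distance $k^2$. A constant number of outliers then remain hidden, each of cost $k^4$. Our upper bound shows that no instance is harder.

## 2 Related Work

**Dimension reduction for clustering.** Projection to $O(\log k)$ dimensions preserves $k$-means within a constant [CEM+15], and within $1+\epsilon$ for fixed $\epsilon$ [MMR19]. Limitations of smaller dimensions and of discrete centers appear in [NSIZ21, JKS+25]. Those lower bounds do not allow access to the original points. The distance distortion $k^{2/m}$ for $k$ points in $m$ dimensions is classical [Mat90].

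The closest work is by Charikar, Henzinger, Hu, Vötsch and Waingarten [CHH+23]. From a one-dimensional projection they obtain an $\widetilde O(k^4)$-approximate clustering. They then compute sampling scores from the original coordinates of all $n$ points, which gives a coreset whose size grows as $k^5$ (see [SAJ25]). Our coreset for $m=1$ has size $\widetilde O(k^4)$, is chosen from the projection alone, and has the optimal exponent among coresets so chosen. Unlike [CHH+23], we return centers and no assignment. Lemma 4.2 builds on an idea of [CEM+15], also used in [CHH+23]: control the contraction of distances to the optimal centers instead of all distances.

**Coresets.** Our scores are standard sensitivity scores [LS10, FL11], evaluated in the sketch. Draganov, Saulpic and Schwiegelshohn [DSS24] build coresets of size $\widetilde O(k)$ in time $\widetilde O(nd)$, using $O(\log k)$ dimensions and scores computed in the original space. In our setting a score can underestimate the true sensitivity by an arbitrarily large factor. The main task is to handle the points where this happens.

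**Weak and strong oracles.** Bateni et al. [BDJW23] and Pradhan et al. [PBJ26] cluster with few exact queries when cheap distances are corrupted independently. The bi-metric framework [Bim27] assumes a proxy metric of bounded distortion. The errors of a low-dimensional projection are neither independent nor bounded.

**Roadmap.** Section 3 sets up the model. Section 4 gives the sampler and its central estimate. Section 5 states the theorems, Section 6 bounds reads and time, and Section 7 concludes. The appendices prove correctness and the lower bound.

## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines the model, and Section 3.3 collects tools.

### 3.1 Notation

The input $P\subset\mathbb R^d$ is a multiset of $n$ labelled points, and $\|\cdot\|$ is the Euclidean norm. We write
$$\mathrm{dist}(x,C)=\min_{c\in C}\|x-c\|,\qquad \mathrm{cost}(P,C)=\sum_{x\in P}\mathrm{dist}(x,C)^2.$$
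Center sets $C$ have at most $k$ points. Fix an optimal set $C^*$, of cost $\mathrm{OPT}$. For $x\in P$, let $c(x)$ be its optimal center, $A(x)$ its optimal cluster, and $r_x=\|x-c(x)\|$. The center of an optimal cluster $A$ is $c_A$. Put
$$f=\mathrm{OPT}/k,\qquad s=\min\{m,2\},\qquad\text{so that}\quad \kappa=k^{2/s+2/m}.$$
The matrix $G\in\mathbb R^{m\times d}$ has independent $N(0,1/m)$ entries. Hidden constants are absolute unless stated otherwise. Running times count operations on real numbers.

### 3.2 Related Definitions

**Definition 3.1 (Sketch-and-read algorithm).** The algorithm chooses a possibly random matrix $\Pi\in\mathbb R^{m\times d}$ without seeing $P$, and receives $\Pi x$ for every $x\in P$. It may then *read* points, adaptively. A read names a label and returns that point. The algorithm is an $\alpha$-approximation if it outputs $C\subset\mathbb R^d$ with $\mathrm{cost}(P,C)\le\alpha\,\mathrm{OPT}$.

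**Definition 3.2 (Coreset).** Weights $w_x\ge0$ form an $\epsilon$-coreset if $\sum_xw_x\,\mathrm{dist}(x,C)^2\in(1\pm\epsilon)\,\mathrm{cost}(P,C)$ for every $C$. Its size is the number of nonzero weights.

**Definition 3.3 (Good partition).** Partition $P$ into $K$ nonempty cells. For a cell $V$, let $\mu_V$ be the mean of its sketches, and put $\Phi=\sum_V\sum_{x\in V}\|Gx-\mu_V\|^2$. For $\beta\ge1$, the partition is *$\beta$-good* if $K\le\beta k$ and $\Phi\le\beta\,\mathrm{OPT}$.

### 3.3 Useful Lemmas

**Lemma 3.4 (Gaussian facts).**

1. *If $Z\sim N(0,I_D)$, then $\Pr[\|Z-z\|\le t\sqrt D]\le(\sqrt e\,t)^D$ for all $z$ and $t>0$. In particular, $\|v\|^m\Pr[\|Gv\|\le\delta]\le(\sqrt e\,\delta)^m$.*
2. *For all $u,v$ and $\delta>0$, we have $\mathbb E\big[\|Gu\|^2\mathbf 1\{\|Gv\|\le\delta\}\big]\le\|u\|^2\Pr[\|Gv\|\le\delta]$.*

*Proof.* The probability in part 1 is at most $e^{D/2}\,\mathbb E\exp(-\|Z-z\|^2/2t^2)$. Bound the density of $Z$ by $(2\pi)^{-D/2}$ and integrate.

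For part 2, write $u=av+u'$ with $u'\perp v$. The vector $Gu'$ is centered and independent of $Gv$. Conditioning on $\|Gv\|\le\delta$ can only lower the mean of $\|Gv\|^2$. ∎

**Lemma 3.5 (Finding a partition).** *For an absolute constant $\beta_0$, one can compute from the sketches, in time $\widetilde O(nmk^2)$, a partition into at most $k$ cells that is $\beta_0$-good with probability at least $0.99$.*

*Proof.* Lattanzi and Sohler [LS19] prove that $k$-means++ followed by $O(k\log\log k)$ local search steps has expected cost within a constant of optimal on every Euclidean input. Run it on the sketches, as FastKMeans++ does, and take the resulting clusters. The optimum of the sketches is at most $\sum_x\|G(x-c(x))\|^2$, whose mean is $\mathrm{OPT}$. Apply Markov's inequality. ∎

**Lemma 3.6 (Standard inequalities; see [BLM13]).**

1. *(Chernoff.) A sum of independent terms in $[0,b]$ with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8b}$. Nonnegative constant terms may exceed $b$, since they can be split.*
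2. *(Bernstein.) Suppose each of $J$ sums has variance at most $b$ and consists of independent centered terms of absolute value at most $b$. Their largest absolute value has mean $O(\sqrt{b\log 2J}+b\log2J)$.*
3. *(Massart.) For independent uniform signs $\xi_i$ and a finite set $\mathcal A$ of vectors, $\mathbb E\max_{a\in\mathcal A}|\sum_i\xi_ia_i|\le\sqrt{2\log(2|\mathcal A|)}\max_{a\in\mathcal A}\|a\|$.*

## 4 Data Structure

Section 4.1 describes the sampler and states its guarantee. Section 4.2 proves the guarantee.

### 4.1 Sketch Sampler

**Algorithm 1: SketchSampler.**

- **Init** takes the sketches and a partition. For each cell $V$, it computes the variance and the *core*
$$v_V=\frac1{|V|}\sum_{x\in V}\|Gx-\mu_V\|^2,\qquad W_V=\{y\in V:\|Gy-\mu_V\|^2\le2v_V\}.$$
It gives each $x\in V$ the score
$$q(x)=\frac{\|Gx-\mu_V\|^2+v_V}{4\Phi}+\frac1{2K|V|}.$$
- **Sample**$(Q)$ sets $p_x=\min\{1,Qq(x)\}$. Independently for each $x$, it sets $w_x=1/p_x$ with probability $p_x$, and $w_x=0$ otherwise.
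- **Represent** draws, independently of Sample, a uniform point $u_V\in W_V$ for each cell and gives it weight $|V|$.

We have $\sum_xq(x)=1$, and Markov's inequality gives $|W_V|\ge|V|/2$.

If $\Phi=0$, then almost surely each cell consists of copies of one point, since distinct points have distinct sketches. In that case our algorithms use Represent alone, which reproduces $P$ exactly. We therefore assume $\mathrm{OPT}>0$ in the upper bound proofs, and let $\mathcal E$ be the event that the partition is $\beta$-good and $\Phi>0$.

Let $V(x)$ be the cell of $x$. We measure the *true* distance from $x$ to its core by
$$\rho(x)=\Big(\frac1{|W_{V(x)}|}\sum_{y\in W_{V(x)}}\|x-y\|^s\Big)^{1/s}.$$
The algorithm cannot compute $\rho(x)$. The next theorem bounds it for points of low score.

**Theorem 4.1 (Sketch sampler).** *Let the partition depend on $G$ in any way. For every fixed $x\in P$ and $t>0$,*
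$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1\{q(x)\le t\}\,\rho(x)^s\big]\le\big(768\,\beta\,k^{2/m}\,t\,\mathrm{OPT}\big)^{s/2}.$$

### 4.2 Large Sets of Apparent Neighbors

For a point $x$ and $\delta>0$, call $W\subseteq P$ *admissible* if $|W|\ge f/\delta^2$ and $\|G(x-y)\|\le\delta$ for all $y\in W$. Define
$$\Lambda(x,\delta)=\max_{W\text{ admissible}}\Big(\frac1{|W|}\sum_{y\in W}\|x-y\|^m\Big)^{1/m}.$$
A maximum over an empty family is zero. A single apparent neighbor of $x$ may be very far away, but a large set of them is close on average.

**Lemma 4.2.** *For fixed $x$ and $\delta$, we have $(\mathbb E\,\Lambda(x,\delta)^m)^{1/m}\le8k^{1/m}\delta$.*

*Proof.* Let
$$M_1=\max\{\|x-c\|:c\in C^*,\ \|G(x-c)\|\le2\delta\}.$$
Bounding the maximum by a sum and using Lemma 3.4(1) gives $\mathbb EM_1^m\le k(2\sqrt e\,\delta)^m$.

Call $y$ *loose* if $r_y>\delta$ or $\|G(y-c(y))\|>\delta$. Define $M_2\ge0$ by
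$$M_2^m=\frac{\delta^2}f\sum_{y\text{ loose}}\|x-y\|^m\,\mathbf 1\{\|G(x-y)\|\le\delta\}.$$
The indicator that $y$ is loose is at most $(r_y^2+\|G(y-c(y))\|^2)/\delta^2$. Hence
$$\mathbb EM_2^m\le\frac1f\sum_y2r_y^2\,\|x-y\|^m\Pr[\|G(x-y)\|\le\delta]\le2k(\sqrt e\,\delta)^m,$$
where the first step uses Lemma 3.4(2), and the second uses Lemma 3.4(1) and $\sum_yr_y^2=kf$.

Let $W$ be admissible. If $y\in W$ is not loose, then $\|G(x-c(y))\|\le2\delta$, so $\|x-y\|\le M_1+\delta$. Since $1/|W|\le\delta^2/f$, the loose points contribute at most $M_2^m$ to the average of $\|x-y\|^m$ over $W$. Thus $\Lambda\le M_1+\delta+M_2$. Minkowski's inequality now gives
$$(\mathbb E\Lambda^m)^{1/m}\le(2\sqrt e+1+2\sqrt e)\,k^{1/m}\delta\le 8k^{1/m}\delta.\qquad∎$$

*Proof of Theorem 4.1.* Put $\delta^2=12\beta t\,\mathrm{OPT}$, which does not depend on $G$. Suppose that $\mathcal E$ holds and $q(x)\le t$, and let $V=V(x)$. For $y\in W_V$, Cauchy–Schwarz gives
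$$\|G(x-y)\|^2\le\big(\|Gx-\mu_V\|+\sqrt{2v_V}\big)^2\le3\big(\|Gx-\mu_V\|^2+v_V\big)\le12\Phi t\le\delta^2.$$
Also $t\ge1/(2K|V|)$, so $|W_V|\delta^2\ge3\beta\,\mathrm{OPT}/K\ge f$. Hence $W_V$ is admissible. Since $s\le m$, we obtain $\rho(x)\le\Lambda(x,\delta)$. Lemma 4.2 and Jensen's inequality give $\mathbb E\Lambda^s\le(64k^{2/m}\delta^2)^{s/2}$, as required. ∎

## 5 Main Result

This section gives the algorithm and the formal theorems.

**Algorithm 2: SketchAndRead$(Q)$.**

1. Sketch with $G$, compute the partition of Lemma 3.5, and call Init.
2. Call Sample$(Q)$ and Represent. Abort if Sample selects more than $100Q$ points.
3. Read the selected points. They form a weighted set $S$ with
$$\mathrm{cost}_S(C)=\sum_xw_x\,\mathrm{dist}(x,C)^2+\sum_V|V|\,\mathrm{dist}(u_V,C)^2.$$
4. Return a constant-factor solution for $S$, using any polynomial-time weighted $k$-means algorithm that succeeds with probability $0.99$, such as [JV01].

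**Theorem 5.1 (Upper bound).** *There is an absolute constant $\alpha_0$ with the following property. For all $m,k\ge1$ and $\alpha\ge\alpha_0$, Algorithm 2 with a suitable $Q=\Theta(\kappa/\alpha)$ reads $O(k+\kappa/\alpha)$ points. On every input, it is an $\alpha$-approximation with probability at least $0.9$.*

*Proof.* Combine Lemma 6.1 (reads) and Lemma A.3 (correctness). ∎

**Theorem 5.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $m,k\ge1$, $\alpha\ge1$ and $d\ge2m+2\log_2k$. On some distribution of inputs in $\mathbb R^d$, every sketch-and-read algorithm with fewer than $\max\{k,c\kappa/\alpha\}$ reads is an $\alpha$-approximation with probability at most $0.1$.*

The proof is in Appendix C.

**Theorem 5.3 (Coreset).** *Let $\epsilon\in(0,1/2]$, and suppose the partition is $\beta$-good with probability at least $0.98$. For a suitable*
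$$Q=O\big(\beta\,\kappa\,\epsilon^{-15}\log(2\beta k/\epsilon)\big),$$
*Sample$(Q)$ (or Represent, if $\Phi=0$) returns an $\epsilon$-coreset of size $O(Q)$ with probability at least $0.9$. By Lemma 3.5 we may take $\beta=O(1)$.*

*Proof.* Apply Lemma B.2 with $\epsilon$ divided by a large constant. Then apply Markov's inequality to the error and to the sample size. ∎

An optimal solution for an $\epsilon$-coreset is a $3$-approximation. By Theorem 5.2, a coreset selected from the sketch must therefore have size $\Omega(\kappa)$ in the worst case.

## 6 Reads and Running Time

We first account for Algorithm 2, and then give a faster selection procedure for fixed $m$. Let $\mathrm{nnz}(P)$ be the number of nonzero input coordinates.

**Lemma 6.1.** *Algorithm 2 reads at most $k+100Q$ points, all in one round. Its running time is*
$$O\big(m(\mathrm{nnz}(P)+d)\big)+\widetilde O(nmk^2)+d\cdot\mathrm{poly}(k+Q).$$

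*Proof.* There are at most $k$ cells, and step 2 limits the sample. The three terms pay for sketching, partitioning and step 4. The sampler takes $O(nm)$ time. ∎

**Corollary 6.2.** *Fix $\gamma\in(0,1]$. With one pass over $P$ and expected time $O_\gamma(\mathrm{nnz}(P)+d+n\log n)$, one can select, with probability at least $0.9$, an $\epsilon$-coreset of size $k^{1+\gamma}\,\mathrm{poly}(\epsilon^{-1}\log n)$.*

*Proof.* Take $m=\lceil2/\gamma\rceil$. In fixed dimension, [HM04, Theorem 4.3] finds with high probability $O(k\log^3n)$ centers whose cost is within a constant of the optimal $k$-means cost, in expected time $O(n\log n)$. Apply it to the sketches, and assign each sketch to a $2$-approximate nearest center within the same time [AMN+98]. As in Lemma 3.5, this partition is $O(\log^3n)$-good with probability at least $0.98$. Now use Theorem 5.3. ∎

## 7 Conclusion

We determined the tradeoff between sketch dimension, number of reads and approximation ratio, up to absolute constants, for all ratios above $\alpha_0$. For fixed ratios between $1$ and $\alpha_0$, our bounds differ by a factor $O(\log k)$. We did not optimize the dependence on $\epsilon$. The lower bound does not cover nonlinear sketches or projections chosen after some points have been read, and the right tradeoff in those models remains open.

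# Appendix

**Roadmap.** Appendix A analyzes Algorithm 2, Appendix B proves the coreset guarantee, and Appendix C proves the lower bound.

## A Correctness

Section A.1 bounds the true cost by the sampled cost plus a term for missed clusters. Section A.2 bounds that term.

### A.1 Found and Missed Clusters

For an optimal cluster $A$, let $q_A$ be a median of its scores. Then
$$A^-=\{x\in A:q(x)\le q_A\},\qquad A^+=\{x\in A:q(x)\ge q_A\}$$
each have at least $|A|/2$ points. Call $A$ *found* if $\sum_{x\in A^+}w_x\ge|A^+|/2$, and *missed* otherwise. Put
$$\rho_A=\frac1{|A^-|}\sum_{x\in A^-}\|x-u_{V(x)}\|,\qquad X=\sum_{A\text{ missed}}|A|\,\rho_A^2.$$

**Lemma A.1.** *For every $C$,*
$$\mathrm{cost}(P,C)\le14\,\mathrm{OPT}+16\,\mathrm{cost}_S(C^*)+16\,\mathrm{cost}_S(C)+6X.$$

*Proof.* For $x\in A$ we have $\mathrm{dist}(c_A,C)^2\le2r_x^2+2\,\mathrm{dist}(x,C)^2$. A found cluster has sampled weight at least $|A|/4$, so
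$$|A|\,\mathrm{dist}(c_A,C)^2\le8\sum_{x\in A}w_x\big(r_x^2+\mathrm{dist}(x,C)^2\big).$$
For a missed cluster, average the inequality
$$\mathrm{dist}(c_A,C)\le r_x+\|x-u_{V(x)}\|+\mathrm{dist}(u_{V(x)},C)$$
over $x\in A^-$ and square it. By Cauchy–Schwarz,
$$|A|\,\mathrm{dist}(c_A,C)^2\le3|A|\rho_A^2+6\sum_{x\in A}\big(r_x^2+\mathrm{dist}(u_{V(x)},C)^2\big).$$
Across all clusters, $u_V$ appears at most $|V|$ times. Substitute these bounds into $\mathrm{cost}(P,C)\le2\,\mathrm{OPT}+2\sum_A|A|\,\mathrm{dist}(c_A,C)^2$. ∎

### A.2 Cost of Missed Clusters

**Lemma A.2.** $\mathbb E[\mathbf 1_{\mathcal E}X^{s/2}]\le2\,(12288\,\beta\kappa\,\mathrm{OPT}/Q)^{s/2}$.

*Proof.* Condition on $G$ and the partition. For $x\in A^+$, the weight $w_x$ is either constant or lies in $[0,1/(Qq_A)]$. By Lemma 3.6(1), $A$ is missed with probability at most $\exp(-|A|Qq_A/16)$.

The representatives are independent of this event. By convexity, the conditional mean of $\rho_A^s$ is at most $\frac2{|A|}\sum_{x\in A^-}\rho(x)^s$. Since $q(x)\le q_A$ on $A^-$, the conditional mean of $\mathbf 1\{A\text{ missed}\}\rho_A^s$ is at most
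$$\frac2{|A|}\sum_{x\in A}e^{-|A|Qq(x)/16}\rho(x)^s=\frac2{|A|}\sum_{x\in A}\int_0^\infty e^{-z}\,\mathbf 1\Big\{q(x)\le\frac{16z}{|A|Q}\Big\}\rho(x)^s\,dz.$$
Multiply by $\mathbf 1_{\mathcal E}|A|^{s/2}$, take expectations, and apply Theorem 4.1 inside the integral. As $\int_0^\infty e^{-z}z^{s/2}dz\le1$, we get
$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1\{A\text{ missed}\}(|A|\rho_A^2)^{s/2}\big]\le2\big(12288\,\beta k^{2/m}\,\mathrm{OPT}/Q\big)^{s/2}.$$
Finally, sum over the at most $k$ clusters. The map $t\mapsto t^{s/2}$ is subadditive, and $k\cdot(k^{2/m})^{s/2}=\kappa^{s/2}$. ∎

**Lemma A.3 (Correctness part of Theorem 5.1).** *For every $Q>0$, with probability at least $0.9$, Algorithm 2 returns centers of cost $O(1+\kappa/Q)\,\mathrm{OPT}$.*

*Proof.* Each of the following fails with probability at most $0.01$.

- The partition is $\beta_0$-good, by Lemma 3.5.
- The algorithm does not abort, since the sample has mean size at most $Q$.
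- $\mathrm{cost}_S(C^*)\le300\,\mathrm{OPT}$. Its mean is at most $3\,\mathrm{OPT}$, because $\mathbb Ew_x=1$ and $|W_V|\ge|V|/2$.
- $\mathbf 1_{\mathcal E}X=O(\kappa\,\mathrm{OPT}/Q)$, by Lemma A.2 and Markov's inequality.
- Step 4 returns $C$ with $\mathrm{cost}_S(C)=O(\mathrm{cost}_S(C^*))$.

When all five hold, Lemma A.1 gives the claim. ∎

## B Coresets

Section B.1 gives a covering bound, and Section B.2 bounds the error of Sample.

### B.1 A Covering Bound

The following argument is of a standard kind; compare [Zha02, CLS+22].

**Lemma B.1.** *Let $z_1,\dots,z_N\in\mathbb R^d$, let $R_1,\dots,R_N>0$, and let $\eta\in(0,1/2)$. The center sets $C$ can be divided into*
$$\exp\big(O(k\eta^{-2}\log((N+1)/\eta))\big)$$
*classes so that, for each $i$, the value $\min\{\mathrm{dist}(z_i,C)^2,R_i^2\}$ varies by at most $\eta R_i^2$ within a class.*

*Proof.* It suffices to classify single centers $c$ and then take $k$-tuples of classes. Let $\tau=\eta/15$, and let $z_j$ be nearest to $c$. Write $c=z_j+tu$ and $z_i=z_j+t_iu_i$, with $t,t_i\ge0$ and unit vectors $u,u_i$.

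Start from $v=0$. While some $i$ has $|\langle u_i,u-v\rangle|>\tau$, add $\pm\tau u_i$ to $v$, using the sign of that inner product. Each step lowers $\|u-v\|^2$ by at least $\tau^2$. Given $j$, the final $v$ therefore has at most $(2N+1)^{1/\tau^2}$ possible values.

The class of $c$ records $j$, the vector $v$, and the largest number not exceeding $t$ in
$$\{l\tau R_i:1\le i\le N,\ l=0,1,\dots,\lceil1/\tau\rceil\}.$$
This gives the stated number of classes.

Let $c$ and $c'=z_j+t'u'$ share a class. If both are at distance at least $R_i$ from $z_i$, their truncated values agree. Otherwise assume $\|z_i-c\|<R_i$. Then
$$t<R_i,\qquad t_i\le2R_i,\qquad |t-t'|\le\tau R_i,\qquad|\langle u_i,u-u'\rangle|\le2\tau.$$
Since $\|z_i-c\|^2=t_i^2+t^2-2t_it\langle u_i,u\rangle$, the two squared distances differ by at most $3\tau R_i^2+12\tau R_i^2=\eta R_i^2$. ∎

### B.2 Error of the Sample

**Lemma B.2.** *Let $\epsilon\in(0,1/2]$, $L=\epsilon^{-12}\log(2\beta k/\epsilon)$ and $Q=\beta\kappa L/\epsilon^3$. Then*
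$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_C\frac{|\sum_x(w_x-1)\,\mathrm{dist}(x,C)^2|}{\mathrm{cost}(P,C)}\Big]=O(\epsilon).$$

*Proof.* All expectations below include the factor $\mathbf 1_{\mathcal E}$. Put $\nu(x)=r_x^2/f+1/|A(x)|$, so that $\sum_x\nu(x)\le2k$. The triangle inequality and $\mathrm{OPT}\le\mathrm{cost}(P,C)$ give
$$\sum_A|A|\,\mathrm{dist}(c_A,C)^2\le4\,\mathrm{cost}(P,C),\qquad\mathrm{dist}(x,C)^2\le8\nu(x)\,\mathrm{cost}(P,C).\tag{1}$$

Let $\delta_x^2=768\beta k^{2/m}L\nu(x)\,\mathrm{OPT}/Q$ and $T=(k/\epsilon)^{1/s}$. Split $P$ into
$$P_1=\{x:Qq(x)>L\nu(x)\},\qquad P_2=\{x\notin P_1:\rho(x)\le T\delta_x\},\qquad P_3=P\setminus(P_1\cup P_2).$$
These sets are determined before the weights are drawn. Theorem 4.1 says that
$$\mathbb E[\mathbf 1\{x\notin P_1\}\rho(x)^s]\le\delta_x^s.\tag{2}$$

Define
$$Y_1=\max_A\frac{|\sum_{x\in P_1\cap A}(w_x-1)|}{|A|},\qquad Y_2=\max_V\frac{|\sum_{x\in P_2\cap V}(w_x-1)|}{|V|}.$$
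Points with $p_x=1$ contribute nothing. The others satisfy $1/p_x\le|A|/L$ in the first sum, and $1/p_x\le2K|V|/Q\le2|V|/L$ in the second. Lemma 3.6(2) with $b=2/L$ gives $\mathbb EY_1,\mathbb EY_2=O(\epsilon)$.

**Error from $P_3$.** By (2) and Markov's inequality, $\Pr[\mathcal E,\ x\in P_3]\le\epsilon/k$. By (1), the relative error is at most $8\sum_{x\in P_3}(w_x+1)\nu(x)$ for every $C$. This has mean at most $32\epsilon$.

**Error from $P_2$.** By (2) and the definition of $P_2$,
$$\mathbb E\sum_{x\in P_2}(w_x+1)\rho(x)^2\le2T^{2-s}\sum_x\delta_x^2=O\Big(\frac{\beta\kappa L}{\epsilon Q}\Big)\mathrm{OPT}=O(\epsilon^2)\,\mathrm{OPT},\tag{3}$$
where the second step uses $T^{2-s}\le k^{2/s-1}/\epsilon$.

Let $a_V$ be the mean of $\mathrm{dist}(y,C)$ over $y\in W_V$. Then $\sum_V|V|a_V^2\le2\,\mathrm{cost}(P,C)$. For $x\in V$ we have $|\mathrm{dist}(x,C)-a_V|\le\rho(x)$, and hence
$$|\mathrm{dist}(x,C)^2-a_V^2|\le\epsilon a_V^2+2\rho(x)^2/\epsilon.$$
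Also $\sum_{x\in P_2\cap V}(w_x+1)\le(2+Y_2)|V|$. For every $C$, the relative error is thus at most
$$2\big(Y_2+\epsilon(2+Y_2)\big)+\frac2{\epsilon\,\mathrm{OPT}}\sum_{x\in P_2}(w_x+1)\rho(x)^2.$$
Its mean is $O(\epsilon)$ by (3).

**Error from $P_1$.** Put $R_x=r_x/\epsilon$ and $\Delta_x=\mathrm{dist}(c(x),C)$. Define $\theta_x$ by
$$\mathrm{dist}(x,C)^2=\Delta_x^2+\min\{\mathrm{dist}(x,C)^2,R_x^2\}-\min\{\Delta_x^2,R_x^2\}+\theta_x.$$
If both distances are at most $R_x$, then $\theta_x=0$. Otherwise $\Delta_x\ge R_x-r_x$, so $r_x\le2\epsilon\Delta_x$ and
$$|\theta_x|\le|\mathrm{dist}(x,C)^2-\Delta_x^2|\le6\epsilon\Delta_x^2.$$
By (1), the terms $\Delta_x^2$ and $\theta_x$ cause relative error at most $4(Y_1+6\epsilon(2+Y_1))$, whose mean is $O(\epsilon)$.

It remains to bound
$$Z=\sup_C\Big|\sum_{x\in P_1}(w_x-1)\min\{\mathrm{dist}(z_x,C)^2,R_x^2\}\Big|$$
for the two choices $z_x=x$ and $z_x=c(x)$. Condition on $G$ and the partition, and discard points with $p_x=1$ or $r_x=0$. The remaining points satisfy $w_xR_x^2\le f/(L\epsilon^2)$. Let $N$ be the number of them that are sampled, and let $B=\sum w_xR_x^2$ over them. Then $\mathbb EN\le Q$ and $\mathbb EB\le\mathrm{OPT}/\epsilon^2$.

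By symmetrization, $\mathbb EZ$ is at most twice the same expectation with $w_x-1$ replaced by $\xi_xw_x$, for independent uniform signs $\xi_x$. Fix the weights and apply Lemma B.1 to the $N$ sampled points. Applying Lemma 3.6(3) to one member of each class gives
$$\mathbb EZ\le2\eta\,\mathbb EB+O\Big(\mathbb E\sqrt{\frac k{\eta^2}\log\frac{N+1}\eta\cdot\frac{fB}{L\epsilon^2}}\Big)\le O\Big(\frac\eta{\epsilon^2}+\sqrt{\frac{\log((Q+1)/\eta)}{L\eta^2\epsilon^4}}\Big)\mathrm{OPT},$$
where the second step uses Cauchy–Schwarz and Jensen's inequality. Take $\eta=\epsilon^3$. Since $\kappa\le k^4$, the logarithm is $O(\log(2\beta k/\epsilon))$. Hence $\mathbb EZ=O(\epsilon)\,\mathrm{OPT}$. ∎

## C Lower Bound

Section C.1 finds a region of sketch space in which outliers can hide. Section C.2 uses it to prove Theorem 5.2.

### C.1 A Hiding Region

Let $\ell=\lfloor k/2\rfloor$, and let $b>0$ be a sufficiently small absolute constant. Set
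$$R^2=b\,\ell^{2/m},\ \ \gamma=1\quad\text{if }m\ge2;\qquad\qquad R=b\,\ell^2,\ \ \gamma=\ell/R\quad\text{if }m=1.$$
Assume that $\kappa/k$ exceeds a large constant depending on $b$. Then $\ell$ is large, $R^2\ge2$, and in both cases
$$\gamma\ell\ge1/b,\qquad\gamma\ell R^2=b\,\kappa_m(\ell)\ge b\kappa/81.\tag{4}$$

Draw $c_1',\dots,c_\ell'$ independently from $N(0,(R^2-1)I_m)$. Let $\varphi$ be the density of $N(0,I_m)$ and $g$ the density of $N(0,R^2I_m)$. Put
$$h(y)=\frac1\ell\sum_j\varphi(y-c_j'),$$
so that $\mathbb Eh(y)=g(y)$.

**Lemma C.1.** *With probability at least $0.98$, there is a set $H\subset\mathbb R^m$, determined by the $c_j'$, such that $g\le2\gamma h$ on $H$ and $\int_Hg\ge\gamma/40$.*

*Proof.* **Case $m\ge2$.** Take $H=\{y:h(y)\ge g(y)/2\}$. Since $\varphi\le(2\pi)^{-m/2}$, we have $\mathrm{Var}\,h(y)\le(2\pi)^{-m/2}g(y)/\ell$. Chebyshev's inequality gives
$$\Pr[y\notin H]\le\frac{4(2\pi)^{-m/2}}{\ell g(y)}=4b^{m/2}e^{\|y\|^2/2R^2}.$$
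The ball $\|y\|^2\le200mR^2$ has $g$-mass at least $0.995$. On this ball the bound is at most $4(be^{200})^{m/2}\le0.005$. The complement of $H$ thus has expected $g$-mass at most $0.01$, so $\int_Hg\ge1/2$ with probability at least $0.98$.

**Case $m=1$.** Take $H=\bigcup_j[c_j'-1,c_j'+1]$. On $H$ we have $h\ge\varphi(1)/\ell$ and $g\le\varphi(0)/R$, so $g\le\sqrt e\,\gamma h$.

Each center lies in $[-R,R]$ with probability at least $0.68$. Since $\ell$ is large, at least $\ell/2$ centers do so with probability at least $0.99$. The expected number of centers within distance $2$ of another center is at most $4\ell^2/R=4/b$. With probability at least $0.99$, there are at most $400/b\le\ell/4$ such centers.

On these two events, $H$ contains $\ell/4$ disjoint intervals of length $2$ inside $[-2R,2R]$. There $g\ge\varphi(2)/R\ge1/(20R)$, so $\int_Hg\ge\gamma/40$. ∎

### C.2 Proof of Theorem 5.2

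Both distributions below are invariant under rotations of $\mathbb R^d$. Fix the randomness of the algorithm, including $\Pi$. Choose an orthonormal basis whose first $m$ vectors span a space containing the rows of $\Pi$. Write $x=(x',x'')$ with $x'\in\mathbb R^m$ and $x''\in\mathbb R^D$, where
$$D=d-m\ge\max\{d/2,\,2\log_2k\}.$$
We give the algorithm every $x'$, which determines the sketch.

If $c\kappa/\alpha\le k$, use $k$ independent standard Gaussian points. Then $\mathrm{OPT}=0$, but an unread point is almost surely absent from the output. So $k$ reads are necessary.

Now suppose $c\kappa/\alpha>k$. For small enough $c$, the assumption of Section C.1 holds. Put
$$c_1=\frac b{81\cdot4\cdot10^7},\qquad n=\Big\lfloor\frac{c_1\kappa}{2\alpha}\Big\rfloor.$$
For small enough $c$, we also have $n\ge k$ and $c\kappa/\alpha\le10^{-6}n$. The algorithm therefore makes at most $10^{-6}n$ reads.

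**The instance.** Draw $\ell$ cloud centers independently from $N(0,(R^2-1)I_d)$. Their first $m$ coordinates are the $c_j'$ of Section C.1. Given these centers, draw $n$ independent points. With probability $\theta=\ell/(100n)$, a point is an *outlier* drawn from $N(0,R^2I_d)$. Otherwise it is a uniformly chosen cloud center plus $N(0,I_d)$ noise.

**The optimum is small.** By Markov's inequality, with probability at least $0.98$ there are at most $\ell$ outliers and the total squared noise is at most $100nd$. Opening the cloud centers and the outliers then shows that $\mathrm{OPT}\le100nd$.

**Many outliers are hidden.** Condition on cloud centers for which Lemma C.1 holds. Call an outlier *hidden* if $x'\in H$. The number of hidden outliers is binomial, with mean at least
$$\mu:=\theta n\gamma/40=\gamma\ell/4000.$$
By (4), $\mu\ge400$ for small $b$. Chebyshev's inequality shows that, with probability at least $0.99$, there are at least $\mu/2$ hidden outliers.

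**Few of them are read.** Given the cloud centers and all the $x'$, the points are independent. A point with $x'\in H$ is an outlier with conditional probability
$$\frac{\theta g(x')}{\theta g(x')+(1-\theta)h(x')}\le4\theta\gamma=\frac{160\mu}n.$$
Reading other points does not change this probability. The expected number of hidden outliers that are read is thus at most $160\cdot10^{-6}\mu$. With probability at least $0.99$, at most $\mu/8$ are read.

**Unread outliers are far from the output.** Condition on everything the algorithm has seen, and on which points are outliers. The output is now fixed, while each unread outlier still has $x''\sim N(0,R^2I_D)$. By Lemma 3.4(1), it lies within $R\sqrt D/4$ of an output center with probability at most
$$k(\sqrt e/4)^D\le k2^{-D}\le1/k.$$
The expected number of outliers is $\ell/100$. With probability at least $0.99$, no unread outlier is this close.

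All these events hold together with probability at least $0.93$. In that case the output $C$ satisfies
$$\mathrm{cost}(P,C)\ge\frac{3\mu}8\cdot\frac{R^2D}{16}\ge\frac{\gamma\ell R^2d}{4\cdot10^5}\ge100c_1\kappa d\ge200\,\alpha nd>\alpha\,\mathrm{OPT},$$
where the second step uses $D\ge d/2$, the third uses (4), and the fourth uses the choice of $n$. The algorithm therefore succeeds with probability at most $0.07$. ∎
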